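\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{{\rm CVaR}_\alpha}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Limits of Sample Reuse in Risk-Averse\\ Online Convex Games with Additive Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a risk-averse agent can gain by reusing past cost samples in an unknown repeated game. The agent minimizes the conditional value at risk (CVaR), observes $n$ costs in each of $T$ episodes, and never sees the other agents' actions. As in a Cournot market, these actions shift its cost without changing the noise. For $n$ up to a power of $T$, we determine the minimax regret up to a constant factor. It is linear for $n=1$. For every fixed $n\ge2$ it is $\Theta(T/\ln T)$, and $\Theta(T/\ln^2T)$ if the noise has a bounded density. For $n\ge\ln^2T$ it is $\Theta(T/(n\ln T))$. For one- and two-dimensional actions, a momentum method on centered samples is optimal up to logarithmic factors for all $n$. In these games, the known regret $\tilde{\mathcal O}(T^{1-a/4})$ for $T^a$ samples per episode therefore improves to $\tilde{\mathcal O}(T^{1-a}+\sqrt T)$, and no further.
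\end{abstract}

\section{Introduction}
An agent in an online convex game repeatedly selects an action and incurs a random cost that also depends on the actions of other agents. When rare large losses matter, the agent may rank its actions by the conditional value at risk (CVaR) of the cost \cite{RU}. This makes learning from bandit feedback harder. CVaR depends nonlinearly on the cost distribution, and that distribution changes, unobserved, whenever another agent moves.

Single-agent convex bandits with a CVaR objective are analyzed in \cite{CX}. For games, \cite{WSZ} lets the agents repeat each joint action about $T^a$ times per episode, where $a\in(0,1)$, and obtains regret $\tilde{\mathcal O}(T^{1-a/4})$ over $T$ episodes. Later work treats non-stationary distributions \cite{NS}, delayed feedback \cite{Delay} and networks \cite{Dist}. Our starting point is the momentum method of Wang, Shen, Bell, Nivison, Zavlanos and Johansson \cite{Mom}, which averages the empirical distributions of all past episodes. It converges faster in experiments on a Cournot game, but its regret bound is again $\tilde{\mathcal O}(T^{1-a/4})$. This leaves open what the history of samples is worth. We know of no lower bound in this literature that accounts for the number of samples per episode.

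We address this question for games with the structure of the Cournot example in \cite{Mom}: the other agents translate the cost distribution, while its shape depends only on the agent's own action. Old samples then remain informative however fast the others move, but each batch of $n$ samples carries its own unknown translation. We prove that, for $2\le n\le T^{1/(d+10)}$ and actions of dimension $d$, the minimax regret is of order
\[
\frac{T}{\big(\ln n\,\ln T+\sqrt{n\ln T}\big)\,\min\{n,\sqrt{n\ln T}\}},
\]
and we also find its exact dependence on a bound on the noise density. In particular, two samples per episode suffice for no-regret learning, whereas one does not. The lower bound holds for all $n\ge2$. Its bounded-density version satisfies all the assumptions that \cite{Mom} makes on the costs, and it uses a single opponent whose actions are i.i.d.\ with a known law. For larger $n$, we apply momentum to centered samples and use the result only to locate the value at risk. This attains the lower bound up to logarithmic factors if $d\le2$ or $n\le T^{2/(d+2)}$.

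The underlying statistical problem is deconvolution from repeated measurements. Identifiability from two measurements is due to Kotlarski \cite{Kot}; see \cite{EW} for characteristic functions with zeros. Rates for non-vanishing characteristic functions are given in \cite{LV,CK}, and the stability of recovering a distribution from differences of samples is studied in \cite{KK}. Closest to our analysis is \cite{CGL}, which finds a logarithmic minimax rate for the density of the translation from two measurements with unknown noise. We need instead a nonsmooth functional of the noise, with the sharp dependence on both the number and the size of the batches. Two further ideas that we borrow are that polynomial approximation gains a logarithm in estimating nonsmooth functionals \cite{LNS,CL}, and that translation-invariant statistics can miss the phase of a fast oscillation \cite{YI}.

Section~\ref{sec:problem} defines the model, and Section~\ref{sec:prelim} collects known tools. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower bound and the matching upper bound. Section~\ref{sec:momentum} analyzes the centered momentum method, and Section~\ref{sec:conclusion} concludes.

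\section{Problem Definition}\label{sec:problem}
We take the point of view of one agent, whose action $x$ lies in a convex body $\mathcal X\subset\R^d$ of diameter one. Its cost is $J(x,y,\xi)$, where $y$ is the joint action of the other agents and $\xi$ is random. The first assumption below is Assumptions 1 and 2 of \cite{Mom}, after rescaling.

\begin{assumption}\label{as:basic}
For every $\xi$, the cost $J(x,y,\xi)$ is convex in $x$, $1$-Lipschitz in $(x,y)$, and satisfies $|J|\le1/4$.
\end{assumption}
\begin{assumption}\label{as:add}
The coupling is additive: $J(x,y,\xi)=f(x,y)+g(x,\xi)$.
\end{assumption}
\begin{assumption}\label{as:dens}
For every $x$, the variable $g(x,\xi)$ has a density bounded by $B\in[1,\infty]$. The value $B=\infty$ means that nothing is assumed, so that atoms are allowed.
\end{assumption}

We may take $\E g(x,\xi)=0$. Then $|f|\le1/4$, $|g|\le1/2$, and $g$ is $2$-Lipschitz in $x$. The Cournot cost $1-(2-x-y)x+0.2x+\xi x$ of \cite{Mom} is additive, with $d=1$. For finite $B$, the distribution function (CDF) of the cost is $B$-Lipschitz in $(x,y)$ in the supremum norm, which is Assumption 3 of \cite{Mom}.

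Fix a risk level $\alpha\in(0,1)$ and let $\ba=1-\alpha$. We identify a distribution with its CDF $F$, and write $q_F(u)=\inf\{s:F(s)\ge u\}$ for its quantile function and $\varphi_F$ for its characteristic function. Set
\[
\CV[F]=\frac1\alpha\int_{\ba}^1q_F(u)\,du,\qquad
\mathcal C(x,y)=\CV[J(x,y,\xi)]=f(x,y)+\CV[g(x,\xi)].
\]
The function $\mathcal C$ is convex and $1$-Lipschitz in $x$ \cite[Lemma 1]{Mom}.

In episode $t$, the actions $x_t$ and $y_t$ are chosen independently given the past. The agent then observes only $O_t^j=J(x_t,y_t,\xi_t^j)$, $j=1,\dots,n$, where the $\xi_t^j$ are fresh independent copies of $\xi$. Its regret is
\[
{\rm R}(T)=\sum_{t=1}^T\mathcal C(x_t,y_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\mathcal C(x,y_t).
\]
Let ${\rm R}^*(T,n)=\inf\sup\E\,{\rm R}(T)$. The infimum is over the agent's algorithms, and the supremum is over games satisfying Assumptions~\ref{as:basic}--\ref{as:dens} and over the strategies of the other agents. Upper bounds on ${\rm R}^*$ apply in particular when all agents run the same algorithm, as in \cite{WSZ,Mom}. Lower bounds limit what an agent can guarantee on its own; they do not apply to protocols that rely on the cooperation of the others.

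For $n\ge2$ and $\Lambda\ge1$, define
\begin{equation}\label{eq:rate}
H=\Lambda\ln n+\sqrt{n\Lambda},\qquad V=\min\{n,\sqrt{n\Lambda}\},\qquad
\rho(n,\Lambda)=\min\Big\{\frac1{HV},\frac B{H^2}\Big\}.
\end{equation}
Our goal is to show that ${\rm R}^*(T,n)$ is of order $T\rho(n,\ln T)$. Informally, $1/H$ and $1/V$ are the horizontal and vertical resolutions at which the graph of the noise CDF can be learned, and an error in CVaR is an area. Since $1\le V\le H\le2\sqrt n\Lambda$, we have
\begin{equation}\label{eq:rholow}
\rho(n,\Lambda)\ge H^{-2}\ge(4n\Lambda^2)^{-1}.
\end{equation}
Changing $\Lambda$ by a constant factor changes $\rho$ by at most a constant factor. Throughout, $T\ge3$, the vector $\one$ has all entries equal to one, and $c,C$ denote positive constants that depend only on $\alpha$ and $d$.

\section{Preliminary Results}\label{sec:prelim}
We use four known results. The first is the variational formula for CVaR \cite{RU}, written in integrated form.

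\begin{lemma}\label{lem:RU}
Let $X\sim F$ be bounded, $v=q_F(\ba)$, and $\Phi_F(\tau)=\tau+\E(X-\tau)_+/\alpha$. Then, for all $\tau\in\R$,
\[
\Phi_F(\tau)-\CV[F]=\frac1\alpha\int_v^\tau(F(s)-\ba)\,ds\ge0.
\]
\end{lemma}

The second limits how small an entire function can be.

\begin{lemma}\label{lem:entire}
(i) If $\mu$ is entire, $\mu(0)=1$ and $|\mu(z)|\le e^{2|z|}$, then for every $R>0$ there is $r\in[R,2R]$ with $\min_{|z|=r}|\mu(z)|\ge e^{-CR}$.

(ii) If $F$ has mean zero and support in $[-1,1]$, then $\psi=-\ln|\varphi_F|$ satisfies $\int_0^\infty\psi(t)t^{-2}dt\le\pi/2$.
\end{lemma}
\begin{proof}
By the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Levin}, $\ln|\mu|\ge-C\ln\max_{|z|=4eR}|\mu(z)|$ on $\{|z|\le2R\}$, outside discs whose radii sum to at most $R/4$. Some circle with radius in $[R,2R]$ misses these discs, which gives (i). For (ii), the function $e^{iz}\varphi_F(z)$ is bounded in the upper half-plane, and $\varphi_F(is)\ge1$ by Jensen's inequality. The Poisson inequality at $is$ gives $-s\le-\frac s\pi\int_\R\frac{\psi(t)}{t^2+s^2}dt$. Divide by $s$ and let $s\downarrow0$.
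\end{proof}

The third describes the spectrum of the Bernstein--Durrmeyer operator \cite{Der}.

\begin{lemma}\label{lem:Durr}
Let $p_j(u)=\binom mju^j(1-u)^{m-j}$ and $\mathcal DK=(m+1)\sum_{j=0}^mp_j\int_0^1p_jK$. The Legendre polynomial of degree $r\le m$ on $[0,1]$ is an eigenfunction of $\mathcal D$ with eigenvalue $\lambda_r=\prod_{i=1}^r\frac{m+1-i}{m+1+i}$.
\end{lemma}

The last is a guarantee for bandit convex optimization \cite[Thm.~1 and the discussion after it]{BJLR}. It is needed only in Section~\ref{sec:momentum}.

\begin{lemma}\label{lem:BCO}
Let convex losses $L_t:\mathcal X\to[0,1]$ be chosen by an adaptive adversary. Suppose that the learner observes $L_t(x_t)+\zeta_t$, where $\E\zeta_t=0$ and $\E e^{\zeta_t^2}\le2$ conditionally on the past, on $L_t$ and on the learner's current randomization. Then there is an algorithm $\mathcal A$ whose regret is at most $C\sqrt T\ln^5T$ with probability at least $1-T^{-2}$.
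\end{lemma}

We also use the kernel
\[
\kappa(s)=\frac{s-\sin s}{s^3}=\int_0^1\frac{(1-t)^2}2\cos(ts)\,dt.
\]
It is even and strictly positive, it decays as $s^{-2}$, and its Fourier transform is supported in $[-1,1]$.

\section{A Lower Bound on the Regret}\label{sec:lower}
We add a fast ripple to a smooth noise variable. The phase of the ripple affects the CVaR, but a random translation by the opponent hides it. The first lemma constructs a compactly supported density whose product measure is very smooth along the diagonal. In Lemmas~\ref{lem:bump} and~\ref{lem:pair}, $n,N\ge2$ are integers, $H$ and $V$ are evaluated at $\Lambda=N$, and $w\in[V/H,1]$.

\begin{lemma}\label{lem:bump}
There is a smooth even density $p$, supported in $[-C,C]$, with $\ba$-quantile $v$, such that
\begin{equation}\label{eq:bump1}
p\le C/w,\qquad p(v)\ge c/w,\qquad\|p''\|_1\le C/w^2.
\end{equation}
Moreover, with $\partial=\partial_0+\dots+\partial_n$ on $\R^{n+1}$,
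\begin{equation}\label{eq:bump2}
\|\partial^Np^{\otimes(n+1)}\|_1\le(CH)^N.
\end{equation}
\end{lemma}
\begin{proof}
We first build a cutoff by the classical method of repeated convolution \cite[Sec.~1.3]{Hor}. Let $D_j=\min\{j^2,H/V+j\ln n\}$. Since $N\ln n\le H$ and $V\le n$,
\[
\sum_{j=1}^N\frac1{D_j}\le\frac{\pi^2}6+\int_0^N\frac{dt}{H/V+t\ln n}\le\frac{\pi^2}6+\frac{\ln(1+n)}{\ln n}<4.
\]
Choose a constant $R\ge1$ with $\int_{|s|>R}\kappa^2<\min\{\alpha,\ba\}\int_{-1}^1\kappa^2$. Take a smooth even function with values in $[0,1]$ that equals one on $[-R-4,R+4]$ and vanishes outside $[-R-5,R+5]$. Convolve it with the uniform densities on $[-1/D_j,1/D_j]$, $j\le N$. The result $\chi$ equals one on $[-R,R]$, is supported in $[-R-9,R+9]$, and satisfies $\|\chi^{(r)}\|_\infty\le D_1\cdots D_r$ for $r\le N$.

Let $h$ be the function $w^{-1/2}\kappa(s/w)\chi(s)$ divided by its $L^2$ norm, and let $p=h^2$. The square of this norm lies between $\int_{-1}^1\kappa^2$ and $\int\kappa^2$. Plancherel's theorem gives $\|\kappa^{(r)}\|_2\le\|\kappa\|_2$, so by the Leibniz rule
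\begin{equation}\label{eq:hder}
\|h^{(r)}\|_2\le C(1/w+D_r)^r,\qquad1\le r\le N.
\end{equation}
The choice of $R$ gives $|v|\le Rw$, so $\chi(v)=1$ and $p(v)\ge c/w$. Clearly $p\le C/w$. Since $D_1,D_2\le4$, we have $\|p''\|_1\le2\|h'\|_2^2+2\|h''\|_2\le C/w^2$. This proves \eqref{eq:bump1}.

For \eqref{eq:bump2}, let $\eta_0,\dots,\eta_n$ be independent with the symmetric density $|\hat h|^2/(2\pi)$, where $\hat h$ is the Fourier transform of $h$. By \eqref{eq:hder} and $1/w\le H/V$, for $1\le r\le N$,
\[
\E\eta_0^{2r}=\|h^{(r)}\|_2^2\le(CH/V)^{2r}+(Cr\min\{r,\ln n\})^{2r}.
\]
Let $\lambda=cN/H$ with $c$ small, so that $\lambda\ln n\le c$. Using $r^{2r}/(2r)!\le(e/2)^{2r}$, we obtain, with $z=C\lambda H/V$,
\[
\sum_{r=0}^N\frac{\lambda^{2r}\E\eta_0^{2r}}{(2r)!}\le\cosh z+\sum_{r\ge1}(C\lambda r)^2(C\lambda\ln n)^{2r-2}\le\exp\big(\min\{z,z^2\}+C\lambda^2\big).
\]
We have $nz\le CN$ if $V=n$, and $nz^2\le CN$ if $V=\sqrt{nN}$. Also $n\lambda^2\le N$. Hence the $(n+1)$th power of the left-hand side is at most $e^{CN}$. Let $S=\sum_j\eta_j$. Since odd moments vanish, this power contains every nonzero term in the multinomial expansion of $\lambda^{2N}\E S^{2N}/(2N)!$. Therefore $\E S^{2N}\le(CH)^{2N}$.

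Now let $\Psi=h^{\otimes(n+1)}$. By Plancherel's theorem and H\"older's inequality, $\|\partial^r\Psi\|_2^2=\E S^{2r}\le(CH)^{2r}$ for $r\le N$. Applying the Leibniz rule and the Cauchy--Schwarz inequality to $p^{\otimes(n+1)}=\Psi^2$ gives \eqref{eq:bump2}.
\end{proof}

The next lemma adds the ripple. For probability measures $P,P'$, let $\|P-P'\|$ be the supremum of $|\int u\,dP-\int u\,dP'|$ over measurable complex functions with $|u|\le1$.

\begin{lemma}\label{lem:pair}
There are random variables $Y,\xi_+,\xi_-$ with values in $[-\frac12,\frac12]$ such that $\xi_\pm$ have densities bounded by $C/w$ and
\[
\E Y+\CV[\xi_\pm]=\pm\Delta,\qquad\Delta\ge c/(wH^2).
\]
Moreover, the laws $P_\pm$ of $(Y+\xi_\pm^1,\dots,Y+\xi_\pm^n)$, with $Y$ and the copies $\xi^j_\pm$ independent, satisfy $\|P_+-P_-\|\le e^{-N}$.
\end{lemma}
\begin{proof}
Let $X_0,\dots,X_n$ be independent with density $p$. Let $\omega=KH$ for a large constant $K$, and define
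\[
\Gamma_\theta(s)=s+\frac{\sin(\omega(s-\theta))}{2\omega}.
\]
Then $\Gamma_\theta'\ge1/2$, so $\Gamma_\theta(X_1)$ has density at most $C/w$. For $|u|\le1$, set $G(\theta)=\E u\big((\Gamma_\theta(X_j)-X_0)_{j=1}^n\big)$. This function has period $2\pi/\omega$. Since $\Gamma_\theta(s)=\theta+\Gamma_0(s-\theta)$,
\[
G(\theta)=\int_{\R^{n+1}}u\big((\Gamma_0(s_j)-s_0)_{j=1}^n\big)\,p^{\otimes(n+1)}(s+\theta\one)\,ds.
\]
Thus $|G^{(N)}|\le(CH)^N$ by \eqref{eq:bump2}. For $l\ne0$, the $l$th Fourier coefficient of $G$ therefore has modulus at most $(C/(K|l|))^N$. Summing over $l$ and taking $K$ large gives
\begin{equation}\label{eq:hide}
|G(\theta)-G(\theta')|\le8(C/K)^N\le e^{-N}\quad\text{for all }\theta,\theta'.
\end{equation}

On the other hand, $\Gamma_\theta$ is increasing, so
\[
\CV[\Gamma_\theta(X_1)]=\CV[X_1]+\frac{{\rm Im}(e^{-i\omega\theta}I)}{2\alpha\omega},\qquad I=\int_v^\infty e^{i\omega s}p(s)\,ds.
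\]
Integrate by parts twice and use \eqref{eq:bump1} and $w\omega\ge K$. For large $K$, this gives
\[
|I|\ge\frac{p(v)}\omega-\frac{2\|p''\|_1}{\omega^2}\ge\frac c{w\omega}.
\]
Choose $\theta_\pm$ with ${\rm Im}(e^{-i\omega\theta_\pm}I)=\pm|I|$. For a small constant $c'$, the variables $\xi_\pm=c'\Gamma_{\theta_\pm}(X_1)$ and $Y=-c'(X_0+\CV[X_1])$ have the required properties, by \eqref{eq:hide} and $\E X_0=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $B_0$ such that, for all $B\in[B_0,\infty]$,
\[
{\rm R}^*(T,1)\ge cT,\qquad{\rm R}^*(T,n)\ge c\big(T\rho(n,\ln T)+\sqrt T\big)\quad\text{for all }n\ge2.
\]
\end{theorem}
\begin{proof}
Let $\ell$ be a $1$-Lipschitz affine function that maps $\mathcal X$ onto $[1,2]$, and let
\[
J(x,y,\xi)=\ell(x)(y+\xi)/8,\qquad y,\xi\in[-\tfrac12,\tfrac12].
\]
Assumptions~\ref{as:basic} and~\ref{as:add} hold. For $n\ge2$, apply Lemma~\ref{lem:pair} with $N=\lceil\ln T\rceil$ and $w=\max\{V/H,B_0/B\}$. Consider the two games with noise $\xi_\pm$ in which the $y_t$ are independent copies of $Y$. Assumption~\ref{as:dens} holds if $B_0$ is large, and $\Delta\ge c\rho(n,\ln T)$.

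Since $y_t$ is independent of $x_t$, we have $\E_\pm\mathcal C(x_t,y_t)=\pm\Delta\E_\pm\ell(x_t)/8$. Compare with a point where $\ell=1$ in the first game and a point where $\ell=2$ in the second. This gives
\begin{equation}\label{eq:twopoint}
\E_+{\rm R}(T)+\E_-{\rm R}(T)\ge\frac\Delta8\sum_{t=1}^T\big(1+\E_+\ell(x_t)-\E_-\ell(x_t)\big).
\end{equation}
Each $x_t$ is a function of the agent's randomization and of at most $T$ independent vectors with law $P_\pm$. As $|\ell-\frac32|\le\frac12$, we get $|\E_+\ell(x_t)-\E_-\ell(x_t)|\le Te^{-N}/2\le1/2$. Hence the right-hand side of \eqref{eq:twopoint} is at least $\Delta T/16$.

For $n=1$, let $\xi$ be uniform on $[-s,s]$ and let the $y_t+3\ba/16$ be independent and uniform on $[-s',s']$. Take $(s,s')=(\frac14,\frac18)$ in the first game and $(\frac18,\frac14)$ in the second. The sum $y_t+\xi$ has the same law in both games, and \eqref{eq:twopoint} holds with $\Delta=\ba/16$.

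Finally, let $\xi$ be uniform on $[-\frac14,\frac14]$ and $y_t=(s_t-\ba)/4$, with independent uniform signs $s_t$. Then $\mathcal C(x,y_t)=\ell(x)s_t/32$, so $\E\,{\rm R}(T)=\E|\sum_ts_t|/64\ge c\sqrt T$ for every $n$.
\end{proof}

The hard instance describes a firm that chooses its output and whose net unit cost is moved by a competitor. The firm knows the game up to one bit, yet its entire history does not reliably reveal whether production is worth the risk.

\section{A Matching Upper Bound}\label{sec:upper}
We now show that no larger difference in CVaR can be hidden. Let $P_{F,\nu}$ be the law of $(O^1,\dots,O^n)=(S+X_1,\dots,S+X_n)$, where $S\sim\nu$ and $X_j\sim F$ are independent. In Lemmas~\ref{lem:freq}--\ref{lem:stab}, the distributions $F,G,\nu,\nu'$ are supported in $[-1,1]$, both $F$ and $G$ have mean zero, and
\begin{equation}\label{eq:close}
\|P_{F,\nu}-P_{G,\nu'}\|\le\eps=e^{-\Lambda},\qquad2\le n\le e^{\Lambda/2}.
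\end{equation}
The first step is a quantitative form of Kotlarski's identity. We avoid the zeros of $\varphi_F$ by integrating along a complex path.

\begin{lemma}\label{lem:freq}
There is a constant $C_1$ such that $|\varphi_F(\omega)-\varphi_G(\omega)|\le\eps e^{C_1R}$ for all $R\ge1$ and $\omega\in[-R,R]$.
\end{lemma}
\begin{proof}
We may assume $\eps e^{C_1R}\le2$. Under $P_{F,\nu}$, define the entire functions
\begin{align*}
\mu_F(z)&=\E e^{iz(O^1-O^2)}=\varphi_F(z)\varphi_F(-z),\\
\tilde\mu_F(z)&=i\,\E\big[(O^1-\E O^1)e^{iz(O^1-O^2)}\big]=\varphi_F'(z)\varphi_F(-z),
\end{align*}
and define $\mu_G,\tilde\mu_G$ in the same way. On $|z|\le2R$, all four are bounded by $e^{4R}$, and \eqref{eq:close} gives $|\mu_F-\mu_G|,|\tilde\mu_F-\tilde\mu_G|\le5\eps e^{4R}$.

Take $r\in[R,2R]$ from Lemma~\ref{lem:entire}(i) applied to $\mu_F$. Consider the path that follows the segment $[0,ir]$ and then the circle $|z|=r$. On the segment $\mu_F\ge1$ by Jensen's inequality, so $|\mu_F|\ge e^{-CR}$ on the whole path. If $C_1$ is large, then $|\mu_G|\ge|\mu_F|/2$ there. Hence $\varphi_F$ and $\varphi_G$ have no zeros on the path, and
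\[
\Big|\frac{\varphi_F'}{\varphi_F}-\frac{\varphi_G'}{\varphi_G}\Big|=\Big|\frac{\tilde\mu_F}{\mu_F}-\frac{\tilde\mu_G}{\mu_G}\Big|\le\eps e^{CR},
\]
where $C$ does not depend on $C_1$. Integrating from the origin gives $\varphi_G=\varphi_Fe^\zeta$ on the circle, with $|\zeta|\le\eps e^{CR}\le1$. Thus $|\varphi_F-\varphi_G|\le2|\zeta|e^{2R}$ on the circle, and the maximum principle completes the proof.
\end{proof}

The next lemma provides the vertical resolution. A signed combination of order statistics reproduces a quantile whose level is accurate to $1/V$.

\begin{lemma}\label{lem:order}
Let $n\ge100$, let $k\ge n/4$ be an integer, and let $u_*\in[0,1]$. There are a random variable $\Theta\in(0,1)$ and real numbers $w_1,\dots,w_k$ with
\[
\E(\Theta-u_*)^2\le C/V^2,\qquad\sum_j|w_j|\le Cn^{1/4}e^{\Lambda/50},
\]
such that, for every distribution $M$ on $\R$,
\[
{\rm law}(q_M(\Theta))=\sum_jw_j\,{\rm law}(Z_{(j)}),
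\]
where $Z_{(1)}\le\dots\le Z_{(k)}$ are the order statistics of $k$ independent samples from $M$.
\end{lemma}
\begin{proof}
Let $l$ be the largest odd integer not exceeding $1+c_0V$, where $c_0$ is a small constant. Then $l\ge c_0V/2$. Give $\Theta$ the Jackson-type density
\[
K(u)\propto\big(T_l(u-u_*)/(u-u_*)\big)^4,
\]
where $T_l$ is the Chebyshev polynomial. This is a polynomial of degree $D=4(l-1)\le4c_0V$. Since $|T_l(\sin t)|=|\sin lt|$, we have $|T_l(s)|\le\min\{1,l|s|\}$ on $[-1,1]$, and $|T_l(s)|\ge2l|s|/\pi$ for $|s|\le1/l$. The normalizing integral is therefore at least $cl^3$. It follows that $\E(\Theta-u_*)^2\le C/l^2$ and $\|K\|_2^2\le\|K\|_\infty\le Cl\le C\sqrt{n\Lambda}$.

Apply Lemma~\ref{lem:Durr} with $m=k-1\ge n/5$. For small $c_0$ we have $D\le m/2$ and
\[
1/\lambda_D\le\exp\big(2D(D+1)/m\big)\le e^{\Lambda/100}.
\]
Expanding in Legendre polynomials, we find $K=\mathcal D\tilde K$ with $\|\tilde K\|_2\le e^{\Lambda/100}\|K\|_2$. Put $w_j=\int p_{j-1}\tilde K$. Then $\sum_j|w_j|\le\|\tilde K\|_1\le Cn^{1/4}e^{\Lambda/50}$ and $K=\sum_jw_j\,kp_{j-1}$. Since $kp_{j-1}$ is the density of the $j$th order statistic of $k$ uniform variables, applying $q_M$ proves the claim.
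\end{proof}

The horizontal resolution comes from replacing the unknown translation $S$ by a translation of size $1/H$.

\begin{lemma}\label{lem:anchor}
Suppose that $\Lambda$ exceeds a large constant. Let $k=\lfloor n/2\rfloor$ if $n\ge100$, and $k=1$ otherwise. Let $X\sim F^{\otimes k}$ and $Y\sim G^{\otimes k}$. There are real random variables $A_F,A_G$, independent of $X,Y$, such that $\E A_F^2\le C/H^2$ and
\[
\|{\rm law}(X-A_F\one)-{\rm law}(Y-A_G\one)\|\le\delta:=Cn^{-5/4}e^{-\Lambda/10}.
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $n\ge100$ and $\sqrt{n\Lambda}\ge\Lambda\ln n$.} Here $H\le2V$. The measure $dq_F$ has mass at most two. By the weak-type inequality for its Hardy--Littlewood maximal function, there is $u_*\in(0,1)$ such that $|q_F(u)-q_F(u_*)|\le C|u-u_*|$ for all $u\in(0,1)$. Apply Lemma~\ref{lem:order} at $u_*$ with $n-k$ samples, and set
\[
A_F=q_F(\Theta)-q_F(u_*),\qquad A_G=q_G(\Theta)-q_F(u_*).
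\]
Then $\E A_F^2\le C/V^2\le C/H^2$. Let $Z_{(j)}$ be the order statistics of $O^{k+1},\dots,O^n$. The translation $S$ cancels in the vector $(O^i-Z_{(j)}+q_F(u_*))_{i\le k}$. The combination of the laws of these vectors with weights $w_j$ is the law of $X-A_F\one$ under $P_{F,\nu}$, and the law of $Y-A_G\one$ under $P_{G,\nu'}$. The distance between the two is at most $\eps\sum_j|w_j|$. This is at most $\delta$ because $n^{3/2}\le e^{3\Lambda/4}$.

\emph{Case 2: all other $n$.} Here $n\le C\Lambda^2$ and $H\le C\Lambda\ln n$. Let $R=c\Lambda\ge1$, with $c$ so small that $2C_1R\le\Lambda/2$ and $5\pi R\le\Lambda/4$. By Lemma~\ref{lem:freq},
\begin{equation}\label{eq:low}
|\varphi_F-\varphi_G|\le\sqrt\eps\quad\text{on }[-2R,2R].
\end{equation}
Put $H'=R\ln n$ if $n\ge100$ and $H'=R$ otherwise, so that $H'\ge cH$. We claim that
\begin{equation}\label{eq:equiv}
|\E u(X)-\E u(Y)|\le2n\eps^{1/4}
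\end{equation}
whenever $|u|\le1$ and, for some $|\omega|\le H'$, we have $u(z+s\one)=e^{-i\omega s}u(z)$ for all $z,s$. For $k=1$, this follows from \eqref{eq:low}. So let $n\ge100$ and, by conjugation, $\omega\ge0$.

We split $\omega$ into low frequencies at which $\varphi_F$ is not too small. By Lemma~\ref{lem:entire}(ii), some $t_*\in[R/\sqrt n,R]$ satisfies $\psi(t_*)/t_*\le\pi/\ln n$. Write $\omega=jt_*+s$ with an integer $j\ge0$ and $0\le s<t_*$. Then $j\le\sqrt n\ln n\le n-k-2$ and $j\psi(t_*)\le\pi R$. The same lemma gives
\[
\frac1R\int_0^R\big(\psi(s+t)+\psi(-t)\big)dt\le\frac2R\int_0^{2R}\psi\le4\pi R.
\]
Choose $t\in[0,R]$ at which the integrand is at most $4\pi R$. Let $\omega_1,\dots,\omega_{j+2}$ consist of $j$ copies of $t_*$, followed by $s+t$ and $-t$. These frequencies lie in $[-2R,2R]$ and sum to $\omega$. The products $\Pi_F=\prod_l\varphi_F(\omega_l)$ and $\Pi_G=\prod_l\varphi_G(\omega_l)$ satisfy
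\[
|\Pi_F|\ge e^{-5\pi R}\ge\eps^{1/4},\qquad|\Pi_F-\Pi_G|\le n\sqrt\eps.
\]
The translation $S$ cancels in $u(O^1,\dots,O^k)\exp(i\sum_l\omega_lO^{k+l})$. Hence $|\Pi_F\E u(X)-\Pi_G\E u(Y)|\le\eps$, and \eqref{eq:equiv} follows.

Now let $A_F=A_G=A$ have density proportional to $\kappa(H's/2)^2$. Then $\E A^2\le C/H^2$, and the characteristic function $\varphi_A$ vanishes outside $[-H',H']$. Let $|u|\le1$ be any function on $\R^k$ that vanishes for $|z_1|>L$. By Fourier inversion,
\[
\E u(X-A\one)=\frac1{2\pi}\int_{-H'}^{H'}\varphi_A(\omega)\,\E u_\omega(X)\,d\omega,\qquad u_\omega(z)=\int e^{-i\omega s}u(z-s\one)\,ds,
\]
and likewise for $Y$. The bound \eqref{eq:equiv} applies to $u_\omega/(2L)$. The events $|X_1-A|>L$ and $|Y_1-A|>L$ have probability at most $C/L$. So the distance in the lemma is at most $CH'Ln\eps^{1/4}+C/L$. For $L=\eps^{-1/8}$ this is at most $\delta$, because $n$ and $H'$ are bounded by polynomials in $\Lambda$.
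\end{proof}

We now combine the two resolutions. To obtain their product, we choose a threshold by intersecting the graph of $F$ with a decreasing line whose slope is of order $H/V$.

\begin{lemma}\label{lem:stab}
If \eqref{eq:close} holds and $F,G$ have densities bounded by $B\in[1,\infty]$, then
\[
|\CV[F]-\CV[G]|\le C\rho(n,\Lambda).
\]
\end{lemma}
\begin{proof}
If $\Lambda$ is bounded, then so is $n$, and the claim follows from \eqref{eq:rholow}. Otherwise, take $X,Y,A_F,A_G$ from Lemma~\ref{lem:anchor}. By symmetry, it suffices to bound $\CV[G]-\CV[F]$ from above.

Let $L(s)=s_+/\alpha-s$ on $[-2,2]$, and extend $L$ continuously by constants outside this interval. Then $0\le L\le2/\alpha$. Since $F$ and $G$ have mean zero, for all $\tau\in\R$,
\begin{equation}\label{eq:sandwich}
\E L(X_1-\tau)\le\Phi_F(\tau),\qquad\E L(Y_1-\tau)\ge\CV[G].
\end{equation}
For the second inequality, note that projecting $\tau$ onto $[-1,1]$ does not increase $L(Y_1-\tau)$, and that $\E L(Y_1-\tau)=\Phi_G(\tau)$ on $[-1,1]$.

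Let $v=q_F(\ba)$, $W_F=v+A_F$ and $W_G=v+A_G$. Using these thresholds in \eqref{eq:sandwich}, together with Lemmas~\ref{lem:anchor} and~\ref{lem:RU}, gives
\[
\CV[G]-\CV[F]\le\E\Phi_F(W_F)-\CV[F]+C\delta\le C\min\{1/H,B/H^2\}+C\delta.
\]
By \eqref{eq:rholow}, $\delta\le C\rho$. This proves the lemma for $n<100$. For $n\ge100$, it remains to prove the bound $C/(HV)$.

Let $r=V/H$. Given $W_F$, let $M_F$ be the equal mixture of $F$ and the uniform law on $[W_F-r,W_F+r]$. Take an independent $\Theta$ from Lemma~\ref{lem:order}, with $k-1$ samples and $u_*=\ba/2+1/4$. Let $\tau_F$ be the projection of $q_{M_F}(\Theta)$ onto $[W_F-r,W_F+r]$. Define $\tau_G$ in the same way from $G$ and $W_G$.

Replace each of $X_2-W_F,\dots,X_k-W_F$, independently with probability $1/2$, by a uniform variable on $[-r,r]$. Given $W_F$, this produces $k-1$ independent samples from $M_F$, translated by $-W_F$. Lemma~\ref{lem:order} thus yields functions $u_j$ with values in $[0,2/\alpha]$ such that
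\[
\E L(X_1-\tau_F)=\sum_jw_j\E u_j(X-A_F\one),\qquad\E L(Y_1-\tau_G)=\sum_jw_j\E u_j(Y-A_G\one).
\]
These quantities differ by at most $C\delta\sum_j|w_j|\le Cn^{-1}e^{-2\Lambda/25}\le C/H^2$. By \eqref{eq:sandwich}, it is enough to show that
\begin{equation}\label{eq:area}
\E\Phi_F(\tau_F)-\CV[F]\le C/(HV).
\end{equation}

Put $\zeta=2(\Theta-u_*)$, and suppose that $v<s<\tau_F$. If $s>W_F-r$, then $s<q_{M_F}(\Theta)$ and $s<W_F+r$. Hence $M_F(s)<\Theta$, which reads
\[
0\le F(s)-\ba<\zeta+\frac{W_F-s}{2r}.
\]
If $s\le W_F-r$, then $F(s)-\ba\le1\le(W_F-s)/r$. In both cases,
\[
|F(s)-\ba|\le2|\zeta|+\frac{|A_F|}r-\frac{|s-v|}r.
\]
The same bound holds for $\tau_F<s<v$, using $M_F(s)\ge\Theta$ if $s<W_F+r$ and $1\le(s-W_F)/r$ otherwise. Integrating it in Lemma~\ref{lem:RU} gives
\[
\E\Phi_F(\tau_F)-\CV[F]\le\frac r{2\alpha}\E\Big(2|\zeta|+\frac{|A_F|}r\Big)^2\le C\Big(\frac r{V^2}+\frac1{rH^2}\Big),
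\]
which is \eqref{eq:area}.
\end{proof}

Lemma~\ref{lem:stab} allows the agent to learn the risk premium $\CV[g(x,\xi)]$ once and reuse it in all later episodes.

\begin{theorem}\label{thm:upper}
Let $a_d=1/(d+10)$. If $2\le n\le T^{a_d}$ and $B\in[1,\infty]$, then ${\rm R}^*(T,n)\le CT\rho(n,\ln T)$. Consequently, for $B\in[B_0,\infty]$,
\[
{\rm R}^*(T,n)=\Theta\big(T\rho(n,\ln T)\big).
\]
\end{theorem}
\begin{proof}
We may assume that $T$ is large. Put $\rho=\rho(n,\ln T)\le1/2$ and $\eps=T^{-2a_d}$. Fix a $\rho$-net of $\mathcal X$ with $K\le C\rho^{-d}$ points. The agent first plays each of these points for $m=\lceil Cn\ln T/(\rho\eps^3)\rceil$ episodes. By \eqref{eq:rholow},
\[
\frac{Km}{\rho T}\le CT^{(d+9)a_d-1}(\ln T)^C,
\]
so this phase lasts at most $\rho T$ episodes.

We estimate the risk premium at a net point $x$ by the minimum distance method \cite{Yat}. Add an independent uniform variable on $[-\rho,\rho]$ to each observation, and let $F$ be the law of $g(x,\xi)$ plus such a variable. This changes the CVaR by at most $\rho$. Let $\mathcal P$ consist of all laws $P_{G,\nu}$ in which $\nu$ is supported in $[-1,1]$ and $G$ is obtained by this smoothing from a mean-zero law $G_0$ on $[-\frac12,\frac12]$ with density at most $B$. Coupling the unsmoothed variables shows that
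\[
\|P_{G,\nu}-P_{G',\nu'}\|\le\frac n\rho\big(\mathcal W_1(G_0,G_0')+\mathcal W_1(\nu,\nu')\big),
\]
where $\mathcal W_1$ is the Wasserstein distance. Rounding CDFs to monotone lattice paths covers the laws on $[-1,1]$ by $e^{C/s}$ Wasserstein balls of radius $s$. Hence $\mathcal P$ contains an $\eta$-net $\mathcal N$, where $\eta=\eps/7$, with $\ln|\mathcal N|\le Cn/(\rho\eps)$.

For every pair in $\mathcal N$, consider the set on which the first density exceeds the second. Select $P_{\hat F,\hat\nu}\in\mathcal N$ to minimize the largest discrepancy, over these sets, from the empirical frequencies of the $m$ observed vectors. Let $\nu$ be the empirical law of the $m$ translations $f(x,y_t)$. For any set $E$, its empirical frequency minus $P_{F,\nu}(E)$ is an average of bounded martingale differences, even if the $y_t$ are chosen adaptively. By Azuma's inequality, $P_{F,\nu}$ has discrepancy at most $\eta$ with probability at least $1-T^{-2}$. On this event, the element of $\mathcal N$ closest to $P_{F,\nu}$ has discrepancy at most $3\eta/2$, and so does the selected element. These two are then within $6\eta$ of each other, so $\|P_{\hat F,\hat\nu}-P_{F,\nu}\|\le\eps$. Since $n\le\eps^{-1/2}$, Lemma~\ref{lem:stab} shows that $\hat D(x)=\CV[\hat F]$ satisfies
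\[
|\hat D(x)-\CV[g(x,\xi)]|\le C\rho.
\]
With probability at least $1-1/T$, this holds at all $K$ points.

In the remaining episodes, the agent runs Exp3.P on the net with the bounded losses $J(x,y_t,\xi_t^1)+\hat D(x)$. Against an adaptive adversary, its expected regret for these losses is at most $C\sqrt{TK\ln T}$ \cite[Ch.~3]{BC}. Replacing the losses by their conditional means $f(x,y_t)+\hat D(x)$ costs $C\sqrt{T\ln T}$, by Azuma's inequality. These means are within $C\rho$ of $\mathcal C(x,y_t)$, and restricting the comparator to the net costs $\rho T$. Finally, $\sqrt{TK\ln T}\le\rho T$ by \eqref{eq:rholow}. The second statement follows from Theorem~\ref{thm:lower}.
\end{proof}

For fixed $n\ge2$, the rate is $T/\ln T$ if $B=\infty$, and $T/\ln^2T$ if $B\ge B_0$ is a constant. For $n\ge\ln^2T$, both $H$ and $V$ are of order $\sqrt{n\ln T}$, so the rate is $T/(n\ln T)$ in either case.

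\section{A Centered Momentum Method}\label{sec:momentum}
The estimator in Theorem~\ref{thm:upper} searches an exponentially large set, and its exploration phase is too long when $n$ is large. Algorithm~\ref{alg} avoids both problems at the cost of logarithmic factors. It keeps the momentum recursion of \cite{Mom} for the empirical distribution function (EDF), with two changes. First, each batch is centered at its sample mean, as in panel quantile regression \cite{Can}. Second, the pooled EDF is used only to select a threshold in Lemma~\ref{lem:RU}.

Let $2\le n\le T$. Partition $\mathcal X$ into at most $Cn^{d/2}$ cells of diameter at most $n^{-1/2}$. For large constants $C_2,C_3,C_4$, set
\[
r=C_2\sqrt{\frac{\ln T}n},\qquad\sigma^2=C_3\Big(1+\frac T{n^2}+n^{d/2-1}\Big)\ln^2T.
\]
In the algorithm, a quantile is $-1/4$ if its level is at most zero, and $1/4$ if its level is at least one.

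\begin{algorithm}[h]
\caption{Risk-averse learning with centered momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The algorithm $\mathcal A$ of Lemma~\ref{lem:BCO}, the cells, and $r,\sigma$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $x_t$ from $\mathcal A$. Let $Q$ be its cell and $k$ the number of earlier visits to $Q$.
\STATE Play $x_t$. Let $\hat F_t$ and $\bar O_t$ be the EDF and the mean of $O_t^1,\dots,O_t^{n-1}$.
\STATE Set $W_t=\bar O_t+q_{\bar F_Q}(\ba)$, or $W_t=\bar O_t$ if $k=0$.
\STATE Let $\tau_t$ be the projection of $W_t$ onto $I_t=[q_{\hat F_t}(\ba-2r),\,q_{\hat F_t}(\ba+2r)]$.
\STATE Set $z_t=\tau_t+(O_t^n-\tau_t)_+/\alpha$ and draw $\gamma_t\sim N(0,1)$.
\STATE Report $(1/4+z_t+\sigma\gamma_t)/(C_4\sigma)$ to $\mathcal A$.
\STATE Update $\bar F_Q(\cdot)\leftarrow\beta\bar F_Q(\cdot)+(1-\beta)\hat F_t(\cdot+\bar O_t)$ with $\beta=k/(k+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

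Let $F_t$ be the CDF of $J(x_t,y_t,\xi)$. Given everything that precedes the last sample of episode $t$, the mean of $z_t$ is $\mathcal C(x_t,y_t)+e_t$, where $e_t=\Phi_{F_t}(\tau_t)-\CV[F_t]$. We first bound these errors.

\begin{lemma}\label{lem:bias}
With probability at least $1-1/T$, we have $\sum_{t=1}^Te_t^2\le\sigma^2$.
\end{lemma}
\begin{proof}
Fix a point $x_Q$ in each cell, and let $G_Q$ be the CDF of $g(x_Q,\xi)$. Let $\hat G_{Q,k}$ be the EDF of the values $g(x_Q,\xi_t^j)$, $j<n$, over the first $k$ visits to $Q$. These values are i.i.d., because each visit is decided before its noise is drawn. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} and a union bound, with probability at least $1-1/T$,
\[
\|\hat F_t-F_t\|_\infty\le r,\qquad\|\hat G_{Q,k}-G_Q\|_\infty\le r/\sqrt k
\]
for all $t,Q,k$ that occur. We work on this event.

The first bound implies that $v_t=q_{F_t}(\ba)$ lies in $I_t$, and that $|F_t-\ba|\le3r$ in the interior of $I_t$. It also gives $|\bar O_t-f(x_t,y_t)|\le r/2$. Hence, at every visit to $Q$ and for every $\xi$,
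\[
|J(x_t,y_t,\xi)-\bar O_t-g(x_Q,\xi)|\le r/2+2n^{-1/2}\le r.
\]
Let $k\ge1$. Applied to the earlier visits, this inequality shows that the $\ba$-quantiles of $\bar F_Q$ and $\hat G_{Q,k}$ differ by at most $r$. Applied to the current visit, it gives $G_Q(s-\bar O_t-r)\le F_t(s)\le G_Q(s-\bar O_t+r)$. Therefore
\[
F_t(s)\le\ba+r/\sqrt k\ \text{ for }s<W_t-2r,\qquad F_t(s)\ge\ba-r/\sqrt k\ \text{ for }s\ge W_t+2r.
\]
The threshold $\tau_t$ lies in $I_t$, between $v_t$ and $W_t$. So the integrand in Lemma~\ref{lem:RU} has absolute value at most $3r$ on an interval of length $2r$, and at most $r/\sqrt k$ elsewhere. For $k=0$, we use the bound $3r$ throughout. In both cases, $e_t\le C(r^2+r/\sqrt{k+1})$. Summing over visits and cells gives $\sum_te_t^2\le C(Tr^4+n^{d/2}r^2\ln T)\le\sigma^2$.
\end{proof}

The Gaussian noise in Algorithm~\ref{alg} masks these errors, so $\mathcal A$ does not need to be robust to biased feedback.

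\begin{theorem}\label{thm:momentum}
Let Assumptions~\ref{as:basic} and~\ref{as:add} hold and $2\le n\le T$. Then Algorithm~\ref{alg} achieves
\[
\E\,{\rm R}(T)\le C\Big(\frac Tn+\sqrt T+n^{(d-2)/4}\sqrt T\Big)\ln^6T.
\]
\end{theorem}
\begin{proof}
Let $\mathbb P$ be the law of the process, and let $\gamma_t'=\gamma_t+e_t/\sigma$. Note that $e_t$ is bounded and is determined before $\gamma_t$ is drawn. Let $\mathbb P'$ be the law under which $\gamma_t'$ is conditionally standard normal and all other conditional distributions are unchanged. Then
\[
Z=\frac{d\mathbb P}{d\mathbb P'}=\exp\Big(\sum_t\frac{e_t\gamma_t'}\sigma-\sum_t\frac{e_t^2}{2\sigma^2}\Big),\qquad\E'\Big[Z^2\exp\Big(-\sum_t\frac{e_t^2}{\sigma^2}\Big)\Big]=1.
\]
We have $z_t+\sigma\gamma_t=z_t-e_t+\sigma\gamma_t'$. So, under $\mathbb P'$, the reported value is an unbiased observation of the convex loss $(1/4+\mathcal C(\cdot,y_t))/(C_4\sigma)$ at $x_t$. For large $C_4$, the conditions of Lemma~\ref{lem:BCO} hold. Hence the event $E=\{{\rm R}(T)>C\sigma\sqrt T\ln^5T\}$ satisfies $\mathbb P'(E)\le T^{-2}$. Let $E_0=\{\sum_te_t^2\le\sigma^2\}$. By Lemma~\ref{lem:bias} and the Cauchy--Schwarz inequality,
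\[
\mathbb P(E)\le\frac1T+\sqrt{\mathbb P'(E)\,\E'[Z^2;E_0]}\le\frac{1+\sqrt e}T.
\]
Since ${\rm R}(T)\le T/2$, substituting $\sigma$ completes the proof.
\end{proof}

We finally return to the sampling schedule of \cite{WSZ,Mom}.

\begin{corollary}
Let $B\in[B_0,\infty]$, and suppose that episode $t$ has $n_t=\lceil b(T-t+1)^a\rceil$ samples, for fixed $b>0$ and $a\in(0,1)$. As $T\to\infty$, the minimax regret is at least of order $T^{1-a}/\ln T+\sqrt T$. This bound is attained up to a constant factor if $a<1/(d+10)$. It is attained up to logarithmic factors if $d\le2$ or $a\le2/(d+2)$.
\end{corollary}
\begin{proof}
Additional samples cannot increase the minimax regret, so Theorem~\ref{thm:lower} with $n=n_1$ gives the lower bound. For the upper bounds, let $T_j=T/2^j$ and restart on each block $T_j<T-t+1\le2T_j$, using $\lceil bT_j^a\rceil$ samples per episode. The regret is at most the sum of the regrets of the blocks. Blocks with bounded $T_j$ contribute a constant. To the others, apply Theorem~\ref{thm:upper} or Theorem~\ref{thm:momentum}, noting that $n^{(d-2)/4}\sqrt T\le T/n$ if $n\le T^{2/(d+2)}$. The resulting bounds decrease geometrically in $j$.
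\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined how far the reuse of past samples can reduce CVaR regret when the other agents act on the cost additively. Two samples per episode are necessary and sufficient for no-regret learning. For scalar actions, as in the Cournot game, the exponent $1-a/4$ of \cite{WSZ,Mom} can be replaced by $\max\{1-a,1/2\}$, and this exponent is optimal over the class. Our bounds do not match when $d\ge3$ and $n>T^{2/(d+2)}$. We have also not optimized the dependence on $\alpha$ and $d$, or studied the faster rates that strong convexity may allow.

\end{document}
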